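# What the AR-sieve Bootstrap Imitates in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the ordinary AR-sieve bootstrap, without dimension reduction or penalization, when the number of regressors per equation is a fraction $\kappa<1$ of the sample size $T$. The data follow an $N$-dimensional linear process with geometrically decaying coefficients, a well-conditioned spectral density, and independent noise coordinates having all moments. The order $p$ diverges with $p=T^{o(1)}$. Along any fixed number of deterministic directions, the bootstrap series has asymptotically the correct spectral density, while its cumulant spectrum of order $r\ge3$ is $(1-\kappa)^r$ times that of the classical companion process. This yields a necessary and sufficient condition for bootstrap validity for sample moments. It also yields the limit law of bootstrapped spiked eigenvalues in a strong factor model with $N\ge T^{2/3}$. As a matrix, the bootstrap spectral density is inconsistent when $\kappa>0$: its eigenvalues relative to the true density follow the free log-normal law with variance $-2\log(1-\kappa)$. The bootstrap then fails for the squared norm of the standardized mean, even for Gaussian white noise.

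## 1 Introduction

The autoregressive (AR) sieve bootstrap fits a long autoregression to a stationary series, resamples the residuals, and feeds them back through the fitted recursion (Kreiss, 1988; Bühlmann, 1997). Its scope in fixed dimension is well understood. Kreiss, Paparoditis and Politis (2011) showed that it imitates a *companion process*, obtained by replacing the Wold innovations of the data with independent copies. For the statistics they consider, the bootstrap is valid exactly when the data and the companion produce the same limit law. Meyer and Kreiss (2015) proved the vector version, and Paparoditis (2018) developed the method for functional data.

In high dimensions, the existing theory relies on additional structure. Krampe, Kreiss and Paparoditis (2021) and Adamek, Smeekes and Wilms (2023) assume sparse coefficients. Bi, Shang, Yang and Zhu (2021) assume a factor model and bootstrap the estimated factors. They obtain a distributional result for the mean of the common component, and a consistency result for spiked eigenvalues of symmetrized autocovariance matrices. They give two reasons for abandoning the unreduced method: the fitted autoregression is inaccurate, and so is the empirical law of its residuals. For fixed-design regression, the consequences of the second problem are known (Bickel and Freedman, 1983; El Karoui and Purdom, 2018). For the recursive bootstrap, where the two errors interact, we know of no result that identifies their effect.

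Our goal is to identify this effect exactly. We consider linear processes with independent noise coordinates having all moments, geometric decay, and a well-conditioned spectral density. We let $p\to\infty$, $p=T^{o(1)}$ and $Np/T\to\kappa<1$. There are two main results.

First, in deterministic directions the bootstrap imitates a new companion process, whose standardized innovations are
$$(1-\kappa)\,\widetilde\varepsilon_t+\sqrt{\kappa(2-\kappa)}\;g_t .$$
Here the $\widetilde\varepsilon_t$ are the classical companion innovations and the $g_t$ are independent Gaussian vectors. Thus the two errors cancel at second order and shrink every higher cumulant by an explicit factor. If $Np/T\to0$, the fixed-dimensional validity criterion for sample moments remains true, although the number $N^2p$ of fitted parameters may be almost $T^2$. If $\kappa>0$, the bootstrap retains only the fraction $(1-\kappa)^4$ of the classical companion's kurtosis term in the variance of an autocovariance. The same holds for a spiked eigenvalue under strong factors.

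Second, for $\kappa>0$ the fitted spectral density matrix has a nondegenerate limiting eigenvalue distribution relative to the true one. The limit is the free log-normal law (Bercovici and Voiculescu, 1992; Biane, 1997), and it depends only on $\kappa$. It plays the role for autoregressive spectral estimation that the Marchenko–Pastur law plays for covariance estimation.

The fitted coefficients are inconsistent in operator norm when $\kappa>0$, so the proofs cannot compare the fitted model with the true one. We reduce the problem to Gaussian white noise and then replace the time shift by a Haar unitary matrix. This makes the sample partial autocorrelation matrices independent, by the mechanism found by Killip and Nenciu (2004) and extended to matrix measures by Gamboa and Rouault (2014). In related regimes, Loubaton and Mestre (2020) study spectra of sample block correlation matrices, and Mikusheva and Sølvsten (2023) study least squares bias under feedback. Neither paper treats the process generated by the fitted recursion.

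Section 2 introduces the model and the companion processes. Section 3 describes the bootstrap. Section 4 states the assumptions and results, and Section 5 concludes. The theorems are proved in Appendix A, using auxiliary lemmas proved in Appendix B.

## 2 AR-sieve representation and companion processes

Consider the $N$-dimensional process
$$y_t=\sum_{j\ge0}B_j\xi_{t-j},\tag{2.1}$$
where the $\xi_t\in\mathbb R^d$ are i.i.d. with mean zero and identity covariance, and $d\ge N$. The dimensions, coefficients and noise law may depend on $T$. Write
$$\Gamma(k)=\mathbb E\,y_{t+k}y_t^\top,\qquad B(z)=\sum_jB_jz^j,\qquad f(\omega)=B(e^{-i\omega})B(e^{-i\omega})^\dagger .$$
The dagger denotes conjugate transposition, and we omit the factor $1/2\pi$ from spectral densities.

Let $y_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j}$ be the Wold representation, normalized so that $\operatorname{Var}\varepsilon_t=I$. With $L$ the lag operator, the sieve approximates the autoregression $\Psi(L)^{-1}y_t=\varepsilon_t$. The $\varepsilon_t$ are uncorrelated but need not be independent.

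For $\kappa\in[0,1]$, define the **$\kappa$-companion process**
$$y_t^{(\kappa)}=\sum_{j\ge0}\Psi_j\Big\{(1-\kappa)\widetilde\varepsilon_{t-j}+\sqrt{\kappa(2-\kappa)}\,g_{t-j}\Big\},\tag{2.2}$$
where $\widetilde\varepsilon_t\sim\varepsilon_0$ and $g_t\sim\mathcal N(0,I)$ are all independent. Each of these processes has spectral density $f$. The classical companion is $y^{(0)}$, and $y^{(1)}$ is Gaussian.

We compare processes through their cumulant spectra. For a centered stationary process $x_t$ and vectors $u_1,\dots,u_r$, the spectrum $\mathcal S_r$ is defined by
$$\operatorname{cum}(u_1^\top x_{t_1},\dots,u_r^\top x_{t_r})=\int_{\mathbb T_r}\prod_az_a^{-t_a}\,\mathcal S_r(z)\,dz .$$
Here $\mathbb T_r=\{z\in\mathbb C^r:|z_a|=1,\ z_1\cdots z_r=1\}$ carries its Haar probability measure. If $x_t=C(L)e_t$ with i.i.d. $e_t$, then
$$\mathcal S_r(z)=\operatorname{cum}\big(u_1^\top C(z_1)e_0,\dots,u_r^\top C(z_r)e_0\big).\tag{2.3}$$
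The spectra of (2.2) therefore satisfy $\mathcal S_2^{(\kappa)}=\mathcal S_2^{(0)}$ and $\mathcal S_r^{(\kappa)}=(1-\kappa)^r\mathcal S_r^{(0)}$ for $r\ge3$.

## 3 AR-sieve bootstrap without dimension reduction

The procedure is the standard one, applied to all $N$ coordinates.

**Step 1: Estimation.** Compute
$$\widehat\Gamma(k)=T^{-1}\sum_{t=1}^{T-k}(y_{t+k}-\bar y)(y_t-\bar y)^\top,\qquad 0\le k\le p .$$
Solve the Yule–Walker equations to obtain $\widehat A(z)=I-\sum_{l=1}^p\widehat A_lz^l$.

**Step 2: Residuals.** Compute $\widehat e_t=\widehat A(L)(y_t-\bar y)$ for $p<t\le T$, and let $\bar e$ be their average.

**Step 3: Resampling.** Draw $e_t^*$ independently and uniformly from the centered residuals $\widehat e_t-\bar e$.

**Step 4: Generation.** Let $y_t^*$ be the stationary solution of $\widehat A(L)y_t^*=e_t^*$.

A star denotes a quantity in the bootstrap world, conditional on the data. In particular,
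$$f^*(\omega)=\widehat A(e^{-i\omega})^{-1}\operatorname{Var}^*(e_0^*)\,\widehat A(e^{-i\omega})^{-\dagger}.$$

## 4 Asymptotic theory

### 4.1 Regular assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm, and $c,C$ for positive constants that do not depend on $T$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-D})$ for every $D$.

**Assumption 4.1.**

(i) The coordinates of $\xi_0$ are independent, $d\le CT$, and $\sup_{T,i}\mathbb E|\xi_{0,i}|^r<\infty$ for every $r$.

(ii) $\Gamma(0)$ is invertible, $f(\omega)\succeq c\,\Gamma(0)$ for all $\omega$, and $\|\Gamma(0)^{-1/2}B_j\|\le C\rho^j$ for a constant $\rho<1$.

**Assumption 4.2.** As $T\to\infty$, we have $p\to\infty$ and $\log p=o(\log T)$. The ratio $\kappa_T=Np/T$ satisfies $\limsup\kappa_T<1$.

**Remark 4.1.** No sparsity or low-rank condition is imposed. Condition (ii) is invariant under invertible linear transformations of $y_t$. It holds for a factor model $y_t=QF_t+\nu_t$ with a fixed stable and invertible ARMA factor process and independent nonsingular white noise, whatever the loadings $Q$. All factor strengths are therefore covered.

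**Lemma 4.1.** *Suppose Assumption 4.1 holds and $\Gamma(0)=I$. The Taylor coefficients of $\Psi$, $\Psi^{-1}$ and $\Theta=\Psi^{-1}B$ are bounded in norm by $C\rho_1^j$ for a constant $\rho_1<1$. Moreover, $\varepsilon_t=\Theta(L)\xi_t$, and $\Theta\Theta^\dagger=I$ on the unit circle.*

### 4.2 The process imitated by the bootstrap

**Theorem 4.1.** *Suppose Assumptions 4.1 and 4.2 hold. Fix $r\ge2$, and let $u_1,\dots,u_r\in\mathbb R^N$ be deterministic with $u_a^\top\Gamma(0)u_a\le C$. Then w.o.p. the bootstrap is well defined and*
$$\sup_{z\in\mathbb T_r}\big|\mathcal S_r^*(z)-\mathcal S_r^{(\kappa_T)}(z)\big|\le C_r\frac{\log^2p}{\sqrt p}.$$

By a union bound, the conclusion holds simultaneously for all choices of standardized coordinates of $y_t$.

**Remark 4.2.** In fixed-design regression, residuals are commonly multiplied by $(1-\kappa_T)^{-1/2}$ to restore their variance. Here that adjustment would make the bootstrap spectrum too large by the factor $(1-\kappa_T)^{-1}$. The overfitted recursion already supplies the missing variance.

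### 4.3 Bootstrap validity for moment statistics and spiked eigenvalues

Fix an integer $h\ge0$ and a polynomial map $q$. Let $U$ be a deterministic matrix with a fixed number of columns and $\|U^\top\Gamma(0)U\|\le C$. Define
$$\widehat\theta=\frac1{T-h}\sum_{t=1}^{T-h}q(U^\top y_t,\dots,U^\top y_{t+h}).$$
Let $\widehat\theta^*$ and $\widehat\theta^{(\kappa)}$ be the same statistic computed from $y^*$ and $y^{(\kappa)}$. Put $\Sigma_T=T\operatorname{Var}\widehat\theta$ and $\Sigma_T(\kappa)=T\operatorname{Var}\widehat\theta^{(\kappa)}$. We write $d_{BL}$ for the bounded Lipschitz distance.

**Theorem 4.2.** *Under Assumptions 4.1 and 4.2,*
$$d_{BL}\Big(\mathcal L\big(\sqrt T(\widehat\theta-\mathbb E\widehat\theta)\big),\ \mathcal N(0,\Sigma_T)\Big)\to0,$$
$$d_{BL}\Big(\mathcal L^*\big(\sqrt T(\widehat\theta^*-\mathbb E^*\widehat\theta^*)\big),\ \mathcal N(0,\Sigma_T(\kappa_T))\Big)\overset p\to0 .$$
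*Also $\mathbb E^*\widehat\theta^*-\mathbb E\widehat\theta^{(\kappa_T)}\overset p\to0$ and $T\operatorname{Var}^*\widehat\theta^*-\Sigma_T(\kappa_T)\overset p\to0$. The bootstrap is therefore consistent in $d_{BL}$ if and only if $\Sigma_T-\Sigma_T(\kappa_T)\to0$.*

For linear $q$, the condition always holds. If the components of $q$ are quadratic forms, as for autocovariances, then
$$\Sigma_T(\kappa)=\Sigma_T(1)+(1-\kappa)^4\{\Sigma_T(0)-\Sigma_T(1)\}.\tag{4.1}$$
When the Wold innovations are i.i.d., $\Sigma_T=\Sigma_T(0)$. Consistency for autocovariances is then equivalent to $\kappa_T\{\Sigma_T(0)-\Sigma_T(1)\}\to0$. At $\kappa=0.3$, about 76% of the kurtosis term is lost.

**Remark 4.3.** The loss in (4.1) can be corrected. Let $\Sigma^*=T\operatorname{Var}^*\widehat\theta^*$, and let $\Sigma_G^*$ be the same quantity when Step 3 draws Gaussian vectors with covariance $\operatorname{Var}^*(e_0^*)$. The proof of Theorem 4.2 gives $\Sigma_G^*-\Sigma_T(1)\overset p\to0$. Hence $\Sigma_G^*+(1-\kappa_T)^{-4}(\Sigma^*-\Sigma_G^*)$ consistently estimates $\Sigma_T(0)$.

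We next consider the eigenvalues studied by Bi et al. (2021). Let
$$y_t=QF_t+\Sigma_\nu^{1/2}\eta_t',\qquad F_t=\Psi^F(L)\eta_t,\qquad Q^\top Q=NI,\qquad 0\prec\Sigma_\nu\preceq CI.\tag{4.2}$$
The dimension and law of $\eta_t$ and the filter $\Psi^F$ are fixed. Both $\Psi^F$ and its inverse are analytic near the closed unit disc, and $\xi_t=(\eta_t,\eta_t')$ satisfies Assumption 4.1(i). Let $k_{r,i}$ denote the $r$th cumulant of $\xi_{0,i}$.

Fix a lag $k\ge1$. Let $\delta$ be a simple nonzero eigenvalue of $N^{-2}\Gamma(k)\Gamma(k)^\top$, and let $a,b$ be the associated left and right singular vectors of $\mathbb EF_{t+k}F_t^\top$. Define $\widehat\delta$, $\delta^*$ and $\widehat\delta^*$ as the eigenvalues in the same position when $\Gamma(k)$ is replaced by $\widehat\Gamma(k)$, $\Gamma^*(k)$ and $\widehat\Gamma^*(k)$.

**Proposition 4.3.** *In model (4.2), suppose Assumption 4.2 holds, $N\ge T^{2/3}$ and $\kappa_T\to\kappa$. Then*
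$$\sqrt T(\widehat\delta-\delta)\Rightarrow\mathcal N(0,v_2+v_4),\qquad \sqrt T(\widehat\delta^*-\delta^*)\Rightarrow\mathcal N\big(0,v_2+(1-\kappa)^4v_4\big),$$
*where the second convergence is conditional and in probability. Here $v_2$ is the limiting variance for Gaussian $\eta_t$, and*
$$v_4=4\delta\sum_ik_{4,i}\Big\{\sum_{j\ge0}(a^\top\Psi^F_{j+k})_i\,(b^\top\Psi_j^F)_i\Big\}^2 .$$
*The bootstrap is consistent if and only if $\kappa v_4=0$.*

With one factor, $v_4=4\delta^2k_{4,1}$. Any nonzero excess kurtosis then causes failure when $\kappa>0$.

### 4.4 Eigenvalues of the bootstrap spectral density

Theorem 4.1 shows that each standardized entry of $f^*$ is consistent. The entrywise errors nevertheless accumulate.

**Theorem 4.4.** *Suppose Assumptions 4.1 and 4.2 hold and $\kappa_T\to\kappa\in(0,1)$. Put $\tau=-2\log(1-\kappa)$. For every $\omega$ and every integer $j\ge1$,*
$$\frac1N\operatorname{tr}\big[\{f(\omega)^{-1}f^*(\omega)\}^j\big]\ \overset p\to\ \mu_j(\tau):=\frac1j\sum_{k=0}^{j-1}\binom j{k+1}\frac{(j\tau)^k}{k!}.$$
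*Consequently, the empirical eigenvalue distribution of $f(\omega)^{-1}f^*(\omega)$ converges weakly, in probability, to the free log-normal law with $S$-transform $e^{-\tau s}$. This law has mean $1$ and variance $\tau$.*

Let $D=T\bar y^\top f(0)^{-1}\bar y$ and $D^*=T\bar y^{*\top}f(0)^{-1}\bar y^*$.

**Proposition 4.5.** *Under the assumptions of Theorem 4.4,*
$$\frac{D-\mathbb ED}{\sqrt{2N}}\Rightarrow\mathcal N(0,1),\qquad \frac{D^*-\mathbb E^*D^*}{\sqrt{2N}}\Rightarrow\mathcal N\big(0,\,1-2\log(1-\kappa)\big),$$
*where the second convergence is conditional and in probability.*

At $\kappa=0.3$, the limiting bootstrap variance is about 71% too large, whether or not the data are Gaussian.

## 5 Conclusions and discussions

Under Assumptions 4.1 and 4.2, the limits above depend on dimension through the single number $\kappa=\lim Np/T$. In deterministic directions, the bootstrap preserves second-order structure and multiplies the $r$th cumulant spectrum of the classical companion by $(1-\kappa)^r$ for $r\ge3$. Across all directions together, it spreads the spectral density according to a free log-normal law. Whenever $N=o(T)$, the order can be chosen so that $\kappa=0$. The classical criterion for sample moments then applies without any dimension reduction.

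The results have three main limitations. They require $Np<T$, so they do not replace factor or sparse methods when $N$ is of order $T$ or larger. They cover subpolynomial orders and linear processes only. Finally, Theorem 4.1 concerns deterministic directions, so it does not describe the spiked eigenvalues generated by weak factors.

## Appendix A: Technical proofs of theorems

### A.1 Notation and circular form of the fit

For scalar quantities, write $a\prec b$ or $a=O_\prec(b)$ if, for every $\epsilon>0$, $|a|\le T^\epsilon b$ w.o.p. Such bounds are uniform in all indices. In particular, $p\prec1$. A quantity is *negligible* if its norm is $O_\prec(T^{-5})$. The procedure is equivariant under invertible linear maps, so we take $\Gamma(0)=I$, except in the proof of Proposition 4.3.

Put $J=\lceil\log^2T\rceil$ and $n=T+p+J$, and identify $\mathbb Z_n$ with $\{1-J,\dots,T+p\}$. Let $S$ be the cyclic shift, $(Sx)_t=x_{t-1}$. Let $X$ be the $n\times d$ matrix with rows $n^{-1/2}\xi_t^\top$, and set
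$$Y^\circ=\sum_{j=0}^JS^jXB_j^\top .$$
Rows $1,\dots,T$ of $Y^\circ$ equal $n^{-1/2}y_t^\top$ up to a negligible error. Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto the zero-sum vectors supported on $\{1,\dots,T\}$ and $\{p+1,\dots,T\}$, respectively. Both have corank $O_\prec(1)$.

For any $n\times N$ matrix $Y$, let $Z=(SY,\dots,S^pY)$, and let $H$ be the orthogonal projection onto its column space. Define
$$E=(I-H)Y=\sum_{l=0}^pS^lYa_l,\qquad a(z)=\sum_{l=0}^pa_lz^l,\qquad W_Y(z)=E\,a(z)^{-1},\tag{A.1}$$
where $a_0=I$. Yule–Walker estimation is least squares for the zero-padded series. Hence, for $Y=\Pi Y^\circ$ and up to negligible errors, $a(z)=\widehat A(z)^\top$ and
$$\sqrt n\,\big(\Pi_0W_{\Pi Y^\circ}(z)u\big)_t=u^\top\widehat A(z)^{-1}(\widehat e_t-\bar e),\qquad p<t\le T.\tag{A.2}$$
Lemmas B.1 and B.2 ensure that the fit exists w.o.p. and is stable under these errors.

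We use two auxiliary models, in which the $\xi_{t,i}$ are standard real Gaussian and standard complex Gaussian. Their expectations are denoted by $\mathbb E_{\mathbb R}$ and $\mathbb E_{\mathbb C}$. In the complex model, set
$$V=\sum_{j\ge0}S^jX\Theta_j^\top .$$
Since $\Theta\Theta^\dagger=I$ at every Fourier frequency, $V$ has i.i.d. complex Gaussian entries of variance $1/n$. Also $Y^\circ=\sum_jS^jV\Psi_j^\top$ up to a negligible error. Finally, put
$$m=\lceil\log^2p\rceil,\qquad p'=p+m,\qquad \epsilon_p=m/\sqrt p .$$
The symbol $W_V$ always refers to (A.1) with order $p'$.

### A.2 Proofs

**Proof of Lemma 4.1.** The function $\mathcal F(z)=B(z)B(1/z)^\top$ is analytic and uniformly bounded on an annulus that does not depend on $T$. Since $\mathcal F\succeq cI$ on the circle, the same is true of $\mathcal F^{-1}$ on a smaller annulus. The outer factor $\Psi$ and its inverse are uniformly bounded on the unit disc by the maximum principle. The identities
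$$\Psi(z)=\mathcal F(z)\Psi(1/z)^{-\top},\qquad \Psi(z)^{-1}=\Psi(1/z)^\top\mathcal F(z)^{-1}$$
continue both boundedly to a larger disc. Cauchy's estimate gives the decay. The remaining claims follow from $\Psi\Psi^\dagger=BB^\dagger$ and $\varepsilon_t=\Psi(L)^{-1}y_t$. ∎

**Proof of Theorem 4.1.** By Lemmas B.1 and B.2, $\mathcal S_r^*$ is w.o.p. Lipschitz in $z$ with a constant polynomial in $T$. A union bound over a grid therefore reduces the claim to fixed $z\in\mathbb T_r$. Put
$$w_a=W_{Y^\circ}(z_a)u_a,\qquad x_a=\Psi(z_a)^\top u_a .$$
By (A.2) and Lemma B.4, each joint bootstrap moment of the variables $u_a^\top\widehat A(z_a)^{-1}e_0^*$ differs by $O_\prec(n^{-1/2})$ from the corresponding moment of the $\sqrt n\,w_a(s)$, with $s$ uniform on $\mathbb Z_n$. All these moments are $O_\prec(1)$, so the same comparison holds for cumulants.

In the complex model, Lemmas B.6 and B.7 give, for deterministic bounded $u,x$ and $|z|=1$,
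$$\|W_V(z)x\|^2=\|x\|^2+O_\prec(n^{-1/2}),\qquad \|W_{Y^\circ}(z)u-W_V(z)\Psi(z)^\top u\|\le C\epsilon_p\quad\text{w.o.p.}\tag{A.3}$$

*The case $r=2$.* Here $z_1=\bar z_2$ and the data are real, so
$$\mathcal S_2^*=u_1^\top W_{Y^\circ}(z_2)^\dagger W_{Y^\circ}(z_2)u_2+O_\prec(n^{-1/2}).$$
Lemma B.3 replaces the main term by its expectation in the complex model. By (A.3) and polarization, this is $u_1^\top\Psi(z_1)\Psi(z_2)^\top u_2+O(\epsilon_p)$, as required.

*The case $r\ge3$.* Lemma B.5 gives
$$\mathcal S_r^*=\sum_{t,i}k_{r,i}\prod_{a=1}^rc_a(t,i)+O_\prec(n^{-1/2}),\qquad c_a(t,\cdot)=\mathbb E_{\mathbb R}[X^\dagger S^tw_a].\tag{A.4}$$
By Lemma B.3, replacing $\mathbb E_{\mathbb R}$ by $\mathbb E_{\mathbb C}$ changes each vector $c_a(t,\cdot)$ by $O_\prec(1/n)$. It thus changes the array $c_a$ by $O_\prec(n^{-1/2})$ in $\ell^2$.

Suppose a vector function satisfies $w(SX)=Sw(X)$. By stationarity, the entries of the array $\mathbb E_{\mathbb C}[X^\dagger S^tw]$ are the coefficients of the projection of $\sqrt n\,w(0)$ onto the orthonormal variables $\xi_{t,i}$. Bessel's inequality bounds their sum of squares by $\mathbb E_{\mathbb C}\|w\|^2$. By (A.3), we may therefore replace $w_a$ by $W_V(z_a)x_a$ at an $\ell^2$ cost of $O(\epsilon_p)$. All the arrays involved are bounded in $\ell^2$.

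The new vector is a function of $V$, and the Gaussian directions orthogonal to the entries of $V$ are independent of $V$. Its linear projection is therefore determined by Lemma B.8, and equals
$$\sum_{t\in\mathbb Z_n}\gamma_t(z_a)\,x_a^\top\sum_{j\ge0}\Theta_j\xi_{t-j},$$
with time indices taken modulo $n$.

The term $t=0$ has the coefficient array of $\gamma_0(z_a)\,x_a^\top\varepsilon_0$, up to negligible wrap-around. The remaining terms together have an array with bounded $\ell^2$ norm and supremum norm $O(1/p)$. In (A.4), any product containing such an array sums to $O(1/p)$: use the supremum norm on that factor and Cauchy–Schwarz on two others. The $\ell^2$ replacements contribute $O(\epsilon_p)$ in the same way. Thus, w.o.p.,
$$\mathcal S_r^*=(1-\kappa_T)^r\operatorname{cum}(x_1^\top\varepsilon_0,\dots,x_r^\top\varepsilon_0)+O(\epsilon_p).$$
By (2.3), this proves the theorem. ∎

**Proof of Theorem 4.2.** The projections of $y$ and $y^{(\kappa)}$ on the columns of $U$ have uniformly bounded cumulant spectra of each order. Indeed, (2.3) is a cumulant of linear forms in independent variables with bounded $\ell^2$ coefficient norms. By Theorem 4.1, the same bounds hold w.o.p. for $y^*$.

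Consider a joint cumulant of $j\ge2$ time sums of monomials in any of these processes. The product formula for cumulants (Brillinger, 1981, Theorem 2.3.2) expresses it as a finite sum over indecomposable partitions. Insert the spectral representation for each block and sum over time. The term for one partition becomes the integral of a product of cumulant spectra, a unimodular factor, and $\prod_{a=1}^j\Delta(\lambda_a)$. Here $\Delta(\lambda)=\sum_{t=1}^{T-h}e^{it\lambda}$, and $\lambda_a$ is the sum of the frequencies attached to monomial $a$.

Indecomposability implies that the map from the block frequencies to $\{\lambda:\sum_a\lambda_a=0\}$ is a surjective homomorphism of compact groups. It therefore preserves Haar measure. By Young's inequality,
$$\int\prod_a|\Delta(\lambda_a)|\le\|\Delta\|_2^2\,\|\Delta\|_1^{j-2}\le CT(\log T)^{j-2}.$$

After normalization by $T^{-j/2}$, all cumulants of order $j\ge3$ tend to zero. For $j=2$, the normalized covariances are bounded. Their difference between $y^*$ and $y^{(\kappa_T)}$ is at most a constant times the largest difference of finitely many cumulant spectra, hence is $O(\epsilon_p)$. The means are compared in the same way. The method of moments, applied along subsequences on which the covariances converge, completes the proof. ∎

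**Proof of Proposition 4.3.** Assumption 4.1 holds by the argument of Remark 4.1. Put $U=Q/N$ and $x_t=U^\top y_t=F_t+U^\top\Sigma_\nu^{1/2}\eta_t'$. The last term has $L^2$ norm $O(N^{-1/2})$.

We first reduce to the autocovariances of $x_t$. Let $A$ be any of $\widehat\Gamma(k)$, $\Gamma^*(k)$ and $\widehat\Gamma^*(k)$. For every $\epsilon>0$,
$$\|\Gamma(0)^{-1/2}A\,\Gamma(0)^{-1/2}\|=O_P(T^\epsilon).$$
For the first two matrices, this follows from Lemmas B.1 and B.2, since the moving average coefficients of the standardized fit have total norm $O_\prec(1)$. For the third, note also that resampling rows multiplies a matrix norm by at most the square root of the largest multiplicity. That multiplicity has expectation $O(\log T)$.

In an orthonormal basis extending $Q/\sqrt N$, the leading block of $A/N$ is $U^\top AU$. The off-diagonal blocks are $O_P(T^\epsilon N^{-1/2})$ and the last block is $O_P(T^\epsilon/N)$. A Schur complement shows that singular values bounded away from zero differ from those of $U^\top AU$ by $O_P(T^{2\epsilon}/N)=o_P(T^{-1/2})$.

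We next identify the companion. Let $\mathcal P$ be the $L^2$ projection onto the coordinates of $\varepsilon_0$, so that $U^\top\Psi(z)\varepsilon_0=\sum_{j\ge0}z^j\mathcal Px_j$. The vector $\eta_t$ is orthogonal to $\{y_s:s<t\}$, and it lies within $O(N^{-1/2})$ of $\Psi^F(L)^{-1}x_t$. Hence
$$\mathcal P\eta_t=0\quad(t>0),\qquad \mathcal P\eta_0=\eta_0+O(N^{-1/2}),\qquad \mathcal P\eta_t=O(N^{-1/2})\quad(t<0).$$
Also $\mathcal P\eta_t'=0$ for $t>0$. It follows that $U^\top\Psi(z)\varepsilon_0=\Psi^F(z)\eta_0+O(N^{-1/2})$ in $L^2$, uniformly in $z$.

All these variables are linear in $\xi$. The cumulant spectra of both $U^\top y$ and $U^\top y^{(0)}$ therefore converge uniformly to those of $F$. Now apply Theorem 4.2, (4.1) and the delta method; demeaning contributes only $O_P(1/T)$. The differential of the eigenvalue is $A\mapsto2\sqrt\delta\,a^\top Ab$. Summing the fourth cumulants in the long-run variance of $2\sqrt\delta\,(a^\top F_{t+k})(b^\top F_t)$ gives $v_4$. ∎

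**Proof of Theorem 4.4.** Here $N=T^{1-o(1)}$. Put $z=e^{-i\omega}$. By (A.2), the required eigenvalues are, up to a factor $1+o(1)$ and negligible errors, the squared singular values of $\Pi_0W_{\Pi Y^\circ}(z)\Psi(z)^{-\top}$.

By (B.1), this matrix differs from $W_{Y^\circ}(z)\Psi(z)^{-\top}$ by a matrix whose rank and norm are both $O_\prec(1)$. The normalized moments thus change by $O_\prec(1/N)$. Lemma B.3 transfers them to the complex model. There, Lemma B.7 and the min–max principle compare the singular values $s_i$ with those of $W_V(z)$, denoted by $s_i'$:
$$|s_i-s_i'|\le C\epsilon_p(s_i'+1).$$
It suffices to find the moments of $G_{p'}=W_V^\dagger W_V$, and we do this in the Haar model of Lemma B.6.

By (B.4), $G_{k+1}$ has the spectrum of $P_k\Phi_k^{-1}\Phi_k^{-\dagger}$. The second factor has the spectrum of $G_k$. The matrix $P_k$ is independent of it and invariant in law under unitary conjugation. Both have norm $O_\prec(1)$.

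We use the following standard form of asymptotic freeness. For positive semidefinite $A,A'$ of norm at most one and a Haar unitary $O$ of size $N$, the quantity $N^{-1}\operatorname{tr}(AOA'O^\dagger)^j$ equals the $j$th moment of the free multiplicative convolution of their spectral laws, up to $O_\prec(1/N)$. The expectation is given by Collins (2003), and the fluctuation bound by concentration on the unitary group (Meckes and Meckes, 2013).

The $S$-transform is multiplicative under this convolution (Nica and Speicher, 2006, Lecture 18). Denote the $S$-transform of the spectral law of $A$ by $\mathsf S_A$. The first moments of $G_k$ and $P_k$ are $1+O_\prec(n^{-1/2})$ by Lemma B.6. Hence, for each fixed coefficient of the formal power series,
$$\log\mathsf S_{G_{k+1}}=\log\mathsf S_{G_k}+\log\mathsf S_{P_k}+O_\prec(1/N).\tag{A.5}$$

Put $\sigma_k^2=2N/(n-kN)$. The corner $\alpha_k$ of Lemma B.6 satisfies
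$$N^{-1}\operatorname{tr}\alpha_k^\dagger\alpha_k=\sigma_k^2/2+O_\prec(n^{-1/2}),\qquad N^{-1}\operatorname{tr}\alpha_k^2\prec n^{-1/2},\qquad\|\alpha_k\|\le Cp^{-1/2}.$$
The series for $P_k$ in (B.4) then gives, w.o.p.,
$$N^{-1}\operatorname{tr}P_k^j=1+\binom j2\sigma_k^2+O(p^{-3/2}).$$

By Lagrange inversion, the moments corresponding to the $S$-transform $e^{-\sigma^2s}$ are
$$j^{-1}[s^{j-1}](1+s)^je^{j\sigma^2s}=\mu_j(\sigma^2)=1+\binom j2\sigma^2+O(\sigma^4).$$
Therefore $\log\mathsf S_{P_k}(s)=-\sigma_k^2s+O(p^{-3/2})$ coefficientwise. Finally, $\|G_0-I\|\le Cp^{-1/2}$ w.o.p., and
$$\sum_{k<p'}\sigma_k^2\to\int_0^\kappa\frac{2\,dx}{1-x}=\tau .$$
Summing (A.5) proves convergence of the moments. They determine the limit law because $\mu_j(\tau)\le(2e^\tau)^j$. ∎

**Proof of Proposition 4.5.** The statistic $D$ is a quadratic form in the independent variables $\xi_{t,i}$. Its matrix has $N$ nonzero eigenvalues, all equal to $1+O(1/T)$, and diagonal entries $O(1/T)$. The diagonal part has variance $O(N/T)$. The off-diagonal part has bounded operator norm and squared Frobenius norm $N(1+o(1))$. It is asymptotically normal by de Jong (1987), which proves the first claim.

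For the bootstrap, let $I_s$ be the residual index drawn at time $s$, and put $T_1=T-\lceil p^3\log^2T\rceil$. By Lemma B.1, the coefficient of $e_s^*$ in $\sum_{t=1}^Ty_t^*$ equals $\widehat A(1)^{-1}$, up to a negligible error, for $1\le s\le T_1$. The other values of $s$ contribute to $\sqrt T\,\Psi(1)^{-1}\bar y^*$ an independent centered vector with mean square norm $O_\prec(1)$. The main term has covariance norm $O_\prec(1)$. Dropping that vector thus changes $D^*$ by $O_\prec(1)$ in conditional $L^1$.

Next, replace $W_{\Pi Y^\circ}$ by $W_{Y^\circ}$. This changes the quadratic form in the centered multinomial counts by a matrix of trace norm $O_\prec(1)$. Consequently, in conditional $L^1$,
$$D^*=\frac nT\sum_{s,t\le T_1}K_{I_sI_t}+O_\prec(1),\qquad K=\Pi_0W_{Y^\circ}(1)f(0)^{-1}W_{Y^\circ}(1)^\top\Pi_0 .$$

The preceding proof gives $N^{-1}\operatorname{tr}K^j\overset p\to\mu_j(\tau)$. Lemma B.3 and circular stationarity give $K_{tt}=n^{-1}\operatorname{tr}K+O_\prec(n^{-1/2})$ for $p<t\le T$. The terms with $s=t$ therefore have total variance $O_\prec(1)$, and $\max|K_{st}|=O_P(N/T)$.

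The remaining terms form a degenerate $U$-statistic with variance $(2+o(1))\operatorname{tr}K^2$. Theorem 1 of Hall (1984) gives asymptotic normality provided
$$\frac{\operatorname{tr}K^4}{(\operatorname{tr}K^2)^2}+\frac{T\sum_{s,t}K_{st}^4}{(\operatorname{tr}K^2)^2}\to0 .$$
The left side is $O_P(1/N+N/T)$. Since $\mu_2(\tau)=1+\tau$, the second claim follows. ∎

## Appendix B: Auxiliary lemmas and proofs

### B.1 Auxiliary results for the fitted filter

Call $Y$ *regular* if $\|Y\|\le C$ and the smallest singular value of $(Y,SY,\dots,S^pY)$ is at least $c$. For $|z|=1$, put
$$\nabla=I-zS^\dagger,\qquad R=Z^\dagger\nabla Z .$$

**Lemma B.1.** *Let $S$ be any unitary matrix and let $Y$ be regular. Then $\|R^{-1}\|\le Cp^2$ and*
$$W_Y(z)=MY,\qquad M=I-\nabla ZR^{-1}Z^\dagger=\sum_{k\ge0}z^kM_k,\qquad M_k=(I-H)(S^\dagger H)^k.\tag{B.1}$$
*For $k\ge1$, $M_k$ has rank at most $N$ and norm at most one. Both $M_k$ and the $k$th Taylor coefficient of $a(z)^{-1}$ have norm at most $C(1-cp^{-3})^k$.*

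*Proof.* Take $x=(x_1,\dots,x_p)$ and set $x_0=x_{p+1}=0$. Then
$$\nabla Zx=\sum_{l=0}^pS^lY(x_l-zx_{l+1}).$$
The norm of $x$ is at most $p$ times the norm of this sequence of differences. Hence
$$\operatorname{Re}x^\dagger Rx=\tfrac12\|\nabla Zx\|^2\ge cp^{-2}\|x\|^2.\tag{B.2}$$
This bounds $R^{-1}$.

Since $Z^\dagger M=0$, the columns of $MY$ are orthogonal to those of $Z$. Moreover, $MY=\sum_{l=0}^pS^lYb_l$ with $\sum_lb_lz^l=I$. Thus $MY=Eb_0$ and $a(z)b_0=I$, which gives $MY=W_Y(z)$.

We have $ZR^{-1}Z^\dagger=H(I-zHS^\dagger H)^{-1}$. By (B.2) and $\|Z\|^2\le Cp$, the numerical radius of $HS^\dagger H$ is at most $1-cp^{-3}$. The power inequality for the numerical radius bounds the norm of its $k$th power by $2(1-cp^{-3})^k$. Expanding the inverse gives the series and its decay. The decay transfers to $a(z)^{-1}$ because the smallest singular value of $E$ is at least $c$. Finally, $(I-H)S^\dagger H$ maps into the column space of $E$, which gives the rank bound. ∎

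For $\theta\in[0,1]$, put $Y_\theta=\{\Pi+\theta(I-\Pi)\}Y^\circ$.

**Lemma B.2.** *Suppose the $\xi_{t,i}$ are independent, real or complex, centered, and have unit variance and uniformly bounded moments. Then w.o.p. $\|X\|\le C$ and all the $Y_\theta$ are regular. Likewise, $V$ is regular for order $p'$.*

*Proof.* We use the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3), which builds on Bandeira, Boedihardjo and van Handel (2023). Let a Hermitian matrix $\mathcal H$ of size $D$ be a constant plus a sum of independent centered Hermitian matrices of norm at most $b$. Put $\sigma^2=\|\mathbb E(\mathcal H-\mathbb E\mathcal H)^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. With probability at least $1-2De^{-t}$, its spectrum lies within
$$C\big\{(v\sigma)^{1/2}(\log D)^{3/4}+vt^{1/2}+b^{1/3}\sigma^{2/3}t^{2/3}+bt\big\}$$
of the spectrum of the semicircular model with the same mean and covariance.

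Truncating the $\xi_{t,i}$ at $T^{1/8}$ and restandardizing changes $X$ negligibly. In both applications below, we then have $\sigma\prec1$, $v\prec T^{-1/2}$ and $b\prec T^{-3/8}$. With $t=\log^2T$, the displayed error is $o(1)$. Applying the theorem to the Hermitian dilation of $X$ gives $\|X\|\le C$.

Let $Z_+=(Y^\circ,\dots,S^pY^\circ)$, $\Gamma_+=\mathbb EZ_+^\dagger Z_+$ and $Z'=\Pi_0Z_+\Gamma_+^{-1/2}$. Up to a negligible error, $\Gamma_+$ is the block Toeplitz matrix of $f$, so $cI\preceq\Gamma_+\preceq CI$. The small corank of $\Pi_0$ gives $\mathbb EZ'^\dagger Z'=I-o(1)$.

The matrix $\mathbb EZ_+\Gamma_+^{-1}Z_+^\dagger$ is circulant. Its eigenvalues are $n^{-1}\operatorname{tr}\{\Gamma_+^{-1}f_+(\omega)\}$ at the Fourier frequencies, where $f_+$ is the spectral density of the stacked lags. The inverse of a compression of a positive operator is at most the compression of its inverse. Thus $\Gamma_+^{-1}$ is bounded by the block Toeplitz matrix of $f^{-1}$. The eigenvalues are consequently at most
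$$\frac{p+1}n\operatorname{tr}\big\{f(\omega)\,(\mathrm{Fej}_p*f^{-1})(\omega)\big\}+o(1)=\kappa_T+o(1),$$
because the Fejér mean of $f^{-1}$ is $f^{-1}+O(1/p)$. Hence $\|\mathbb EZ'Z'^\dagger\|\le\kappa_T+o(1)$.

Represent the semicircular model of $Z'$ as $\sum_\beta A_\beta\otimes(\ell_\beta+\ell_\beta^\dagger)$, with creation operators satisfying $\ell_\beta^\dagger\ell_\gamma=\delta_{\beta\gamma}$. Its creation part has Gram operator $\mathbb EZ'^\dagger Z'\otimes1$. Its annihilation part has norm $\|\mathbb EZ'Z'^\dagger\|^{1/2}$. The model is therefore bounded below by $1-\sqrt{\kappa_T}-o(1)$.

It follows that the semicircular model of
$$\mathcal H=\begin{pmatrix}I&Z'\\Z'^\dagger&0\end{pmatrix}$$
has a bounded inverse. By the theorem, so does $\mathcal H$ w.o.p. The lower right block of $\mathcal H^{-1}$ is $-(Z'^\dagger Z')^{-1}$, so $\Pi_0Z_+$ is bounded below. Since $\Pi_0S^l(I-\Pi)=0$ for $0\le l\le p$, all the $Y_\theta$ are regular. The same argument, with $B=I$ and order $p'$, applies to $V$. ∎

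### B.2 Auxiliary results for the resampled residuals

Whenever expectations are taken, we replace $R^{-1}$ by $(R+T^{-10}I)^{-1}$. This change is negligible for regular matrices. By the identity in (B.2), the new inverse always has norm at most $T^{10}$, so exceptional events do not affect expectations.

Call a matrix function $P(X)$ *admissible* if it is a sum of $T^{o(1)}$ products of bounded length, with factors of the following kinds:

- $X$ or $X^\dagger$;
- deterministic matrices of norm $T^{o(1)}$;
- the regularized inverses associated with some $Y_\theta$ and $z$, or their adjoints.

In particular, $W_{Y_\theta}(z)$ is admissible and odd in $X$.

For $\alpha=(t,i)$, write $\partial_\alpha=\partial/\partial\xi_{t,i}$. Let $\mathsf e_t,\mathsf e_i$ denote coordinate vectors. The derivative $\partial_\alpha^kP$ is a sum of $T^{o(1)}$ terms
$$n^{-k/2}P_0\Delta_1P_1\cdots\Delta_kP_k,\qquad \Delta_j\in\{\mathsf e_t\mathsf e_i^\top,\ \mathsf e_i\mathsf e_t^\top\},$$
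where the $P_j$ are admissible and do not depend on $\alpha$. Since $d\le Cn$, Cauchy–Schwarz gives, for $k\ge1$ and all unit vectors $x,y$, even random ones,
$$\begin{aligned}\|\partial_\alpha^kP\|&\prec n^{-k/2},&\qquad\sum_\alpha\|\partial_\alpha^kP\,y\|^2&\prec n^{1-k},\\ \sum_\alpha|x^\dagger\partial_\alpha^kP\,y|&\prec n^{1-k/2},&\sum_\alpha|x^\dagger\partial_\alpha^kP\,y|^2&\prec n^{-1}.\end{aligned}\tag{B.3}$$
For $k=1$, the last bound uses that one end of each product carries $t$ and the other carries $i$. For $k\ge2$, it follows from the first and third bounds.

Regularity, and hence the first bound in (B.3), survives changing one noise coordinate by $O_\prec(1)$. For each scalar function $F$ considered below, Taylor remainders of sufficiently high fixed order $k_0$ are therefore negligible. This gives two tools.

**(T1)** If $\sum_\alpha|\partial_\alpha^kF|^2\prec1/n$ for all fixed $k\ge1$, then $F-\mathbb EF\prec n^{-1/2}$. This follows from Taylor's formula and the inequality
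$$\|F-\mathbb EF\|_{L^q}\le C_q\Big\|\Big(\sum_\alpha|F-F^{(\alpha)}|^2\Big)^{1/2}\Big\|_{L^q},\qquad q\ge2,$$
of Boucheron, Bousquet, Lugosi and Massart (2005). Here $F^{(\alpha)}$ uses an independent copy of $\xi_\alpha$.

**(T2)** The cumulant expansion (Lytova and Pastur, 2009) gives, up to a negligible error,
$$\mathbb E\,\xi_\alpha F=\mathbb E\,\partial_\alpha F+O\Big(\sum_{k=2}^{k_0}\mathbb E|\partial_\alpha^kF|\Big).$$

**Lemma B.3.** *For admissible $P$ and deterministic unit vectors $x,y$,*
$$x^\dagger Py-\mathbb E_{\mathbb C}\,x^\dagger Py\prec n^{-1/2}.$$
*This holds for every noise law satisfying Assumption 4.1(i), and in the complex model. In particular, $x^\dagger Py\prec n^{-1/2}$ when $P$ is odd. Moreover, $\|\mathbb E_{\mathbb R}P-\mathbb E_{\mathbb C}P\|\prec1/n$.*

*Proof.* Put $F=x^\dagger Py$. Concentration about the mean follows from (B.3) and (T1), treating real and imaginary parts separately in the complex model.

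Let $g$ be an independent real Gaussian array, and put $\xi^\theta=\xi\cos\theta+g\sin\theta$. Differentiate $\mathbb EF(\xi^\theta)$ and use (T2). The second derivatives cancel. By (B.3), the higher derivatives sum to $O_\prec(n^{-1/2})$. This compares the original mean with $\mathbb E_{\mathbb R}F$.

Next interpolate along $g\cos\theta+ig'\sin\theta$, $0\le\theta\le\pi/4$, with $g'$ an independent copy of $g$. Gaussian integration by parts gives a bounded multiple of $\sum_\alpha\mathbb E(\partial_\alpha^2+\bar\partial_\alpha^2)F$, with Wirtinger derivatives. Each term contains the same $\Delta$ twice, and
$$\frac1n\sum_{t,i}P_0\,\mathsf e_t\mathsf e_i^\top P_1\,\mathsf e_t\mathsf e_i^\top P_2=\frac1nP_0P_1^\top P_2 .$$
This has norm $O_\prec(1/n)$, as does the analogous sum with $\mathsf e_i\mathsf e_t^\top$. Lemma B.2 applies along both interpolations. ∎

**Lemma B.4.** *For deterministic bounded $u$,*
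$$\|W_{Y^\circ}(z)u\|_\infty\prec n^{-1/2},\qquad \|\Pi_0W_{\Pi Y^\circ}(z)u-W_{Y^\circ}(z)u\|\prec n^{-1/2}.$$

*Proof.* The first claim is the odd case of Lemma B.3. By (B.1), the $\theta$-derivative of $W_{Y_\theta}(z)u$ is a sum of $T^{o(1)}$ terms $P_0(I-\Pi)P_1u$, with $P_0,P_1$ admissible and $P_1$ odd. Apply Lemma B.3 to an orthonormal basis of the range of $I-\Pi$. This gives $\|(I-\Pi)P_1u\|\prec n^{-1/2}$, uniformly in $\theta$ by a grid argument. Integrate in $\theta$, and treat $I-\Pi_0$ in the same way. ∎

The next lemma says that only the part of a residual that is linear in the noise contributes to its higher empirical cumulants.

**Lemma B.5.** *Let $r\ge3$, $w_a=W_{Y^\circ}(z_a)u_a$ and $\zeta_a(s)=\sqrt n\,w_a(s)$. Put $c_a(t,\cdot)=\mathbb E_{\mathbb R}[X^\dagger S^tw_a]$. With $s$ uniform on $\mathbb Z_n$, the joint cumulant of $\zeta_1(s),\dots,\zeta_r(s)$ is*
$$\sum_{t,i}k_{r,i}\prod_ac_a(t,i)+O_\prec(n^{-1/2}).$$

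*Proof.* For a sequence $v(s)$, write $|v|_2^2=n^{-1}\sum_s|v(s)|^2$. Lemma B.4 and (B.3) give, for $k\ge1$,
$$\zeta_a(s)\prec1,\qquad\partial_\alpha^k\zeta_a(s)\prec n^{(1-k)/2},\qquad|\partial_\alpha^k\zeta_a|_2\prec n^{-k/2},\qquad\sum_\alpha|\partial_\alpha^k\zeta_a|_2^2\prec n^{1-k}.$$

*Step 1: Concentration.* Let $F=n^{-1}\sum_s\prod_a\zeta_a(s)$, where the product is over any subset of the indices, and expand $\partial_\alpha^kF$ by Leibniz's rule.

If only one factor is differentiated, the term is $x^\dagger\partial_\alpha^kw_a$, where $\|x\|\prec1$ and $x$ does not depend on $\alpha$. Its squares sum to $O_\prec(1/n)$ by (B.3). If at least two factors are differentiated, bound two of them in $|\cdot|_2$ and the rest in supremum norm. The squares again sum to $O_\prec(1/n)$.

By (T1) and stationarity, $F=\mathbb E\prod_a\zeta_a(0)+O_\prec(n^{-1/2})$. It remains to compute the ordinary joint cumulant of the $\zeta_a(0)$.

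*Step 2: Separation of the linear part.* Define
$$\lambda_a(s;\xi)=\sum_\alpha\mathbb E_{\mathbb R}[\partial_\alpha\zeta_a(s)]\,\xi_\alpha,\qquad\varrho_a=\zeta_a-\lambda_a .$$
Gaussian integration by parts and stationarity identify the coefficients of $\lambda_a(0)$ as $c_a$. Jensen's inequality and (B.3) give $\|c_a\|_{\ell^2}\prec1$, and hence $\lambda_a(s)\prec1$. We also have
$$\partial_\alpha\varrho_a(s)\prec n^{-1/2},\qquad\sum_\alpha\partial_\alpha\lambda_b(s)\,\partial_\alpha\varrho_a(s)\prec n^{-1/2}.\tag{$*$}$$
Indeed, $\partial_\alpha\zeta_a(s)$ is a sum of products of two admissible bilinear forms. The derivative of $\zeta_a(s)$ along the deterministic array $(\partial_\alpha\lambda_b(s))_\alpha$ is itself an admissible bilinear form. By Lemma B.3, both lie within $O_\prec(n^{-1/2})$ of their real Gaussian means, which is $(*)$.

Consider
$$F(\xi,\xi')=\frac1n\sum_s\prod_a\{\lambda_a(s;\xi)+\varrho_a(s;\xi')\},$$
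and let $\partial'$ denote differentiation in $\xi'$. Take $\xi^\theta$ as in Lemma B.3. By (T2), the $\theta$-derivative of $\mathbb EF(\xi,\xi^\theta)$ consists of
$$-\sin\theta\sum_\alpha\mathbb E\,\partial_\alpha\partial_\alpha'F$$
and terms of order $k\ge3$ that contain at least one $\partial_\alpha'$. The displayed term is $O_\prec(n^{-1/2})$ by $(*)$. The other terms, summed over $\alpha$, fall into three cases.

- If one factor receives all $k$ derivatives, the third bound in (B.3) gives $O_\prec(n^{1-k/2})$.
- If several factors are differentiated and one receives at least two derivatives, Cauchy–Schwarz in $s$ and $\alpha$ gives $O_\prec(n^{-1/2})$.
- Otherwise at least three factors receive one derivative each, and one of them is $\partial_\alpha\varrho_a$. Bound it by $(*)$ and use Cauchy–Schwarz on two others. This also gives $O_\prec(n^{-1/2})$.

Integrating over $0\le\theta\le\pi/2$ shows that the joint moments of $\zeta_a(0;\xi)$ and of $\lambda_a(0;\xi)+\varrho_a(0;g)$ agree up to $O_\prec(n^{-1/2})$. By independence, and with the same error,
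$$\operatorname{cum}(\zeta_a(0;\xi))_{a\le r}=\sum_{t,i}k_{r,i}\prod_ac_a(t,i)+\operatorname{cum}(\varrho_a(0;g))_{a\le r}.$$
Applying this identity to Gaussian $\xi$ shows that the last cumulant equals $\operatorname{cum}(\zeta_a(0;g))_{a\le r}+O_\prec(n^{-1/2})$.

*Step 3: Gaussian noise.* Let $O$ be independent and Haar distributed on the real orthogonal circulant matrices. In the real Gaussian model, $OX$ has the law of $X$, and $w_a(OX)=Ow_a(X)$. Thus the $\zeta_a(0)$ have the joint law of
$$\sum_jo_j\widehat w_a(j),$$
where the $\widehat w_a(j)$ are unitary Fourier coefficients. The phases $o_j$ are centered and independent apart from the constraints $o_{-j}=\bar o_j$.

Lemma B.3 gives $\widehat w_a(j)\prec n^{-1/2}$. Conditional on $X$, cumulants of order at least three are therefore $O_\prec(n^{-1/2})$. The conditional second moments are $w_a^\top w_b$, which are deterministic up to $O_\prec(n^{-1/2})$ by Step 1. The unconditional moments thus satisfy Wick's formula up to this error, and the $r$th cumulant is $O_\prec(n^{-1/2})$. ∎

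### B.3 Auxiliary results for the complex Gaussian model

We first write the recursion of Whittle (1963) in geometric form. The construction applies to any unitary $S$ for which $V$ is regular. Fix $|z|=1$. For $k\le p'$, define
$$\mathcal K_k=\operatorname{span}(V,SV,\dots,S^kV),\qquad\mathcal E_k=\mathcal K_k\ominus S\mathcal K_{k-1},\qquad\mathcal B_k=\mathcal K_k\ominus\mathcal K_{k-1},$$
with $\mathcal K_{-1}=\{0\}$. The spaces $\mathcal E_k$ and $\mathcal B_k$ consist of the forward and backward residuals. Define the evaluation map by
$$\operatorname{ev}\Big(\sum_lS^lVb_l\Big)=\sum_lz^lb_l .$$
Let $W_k$ be the matrix (A.1) for $V$ at order $k$, and put $G_k=W_k^\dagger W_k$. Then $W_kx$ is the unique element of $\mathcal E_k$ with evaluation $x$.

Take $\beta\in\mathcal B_k$ and put $\phi=W_k\operatorname{ev}\beta$. Their difference has evaluation zero, so $\beta-\phi=(S-z)v$ for some $v\in\mathcal K_{k-1}$. Both sides of $\beta+zv=\phi+Sv$ are orthogonal sums. Hence
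$$\|W_k\operatorname{ev}\beta\|=\|\beta\|.$$
We can therefore choose orthonormal frames $\mathsf F_k$ of $\mathcal E_k$ and $\mathsf B_k$ of $\mathcal B_k$ with $\operatorname{ev}\mathsf F_k=z\operatorname{ev}\mathsf B_k=:\Phi_k$.

Let $\alpha_k=(S\mathsf B_k)^\dagger\mathsf F_k$ be the partial autocorrelation matrix. The columns of $\mathsf F_k-S\mathsf B_k\alpha_k$ lie in $\mathcal E_{k+1}$. They have Gram matrix $I-\alpha_k^\dagger\alpha_k$ and evaluation $\Phi_k(I-\alpha_k)$. It follows that
$$\begin{gathered}G_k=\Phi_k^{-\dagger}\Phi_k^{-1},\qquad G_{k+1}=\Phi_k^{-\dagger}P_k\Phi_k^{-1},\\ P_k=(I-\alpha_k)^{-\dagger}(I-\alpha_k^\dagger\alpha_k)(I-\alpha_k)^{-1}=I+\sum_{j\ge1}(\alpha_k^j+\alpha_k^{\dagger j}).\end{gathered}\tag{B.4}$$

The *Haar model* is obtained by replacing $S$ with a Haar unitary matrix independent of $V$.

**Lemma B.6.** *The cyclic and Haar models can be coupled so that $G_k$ and $\|\alpha_k\|$ differ between them by $O_\prec(1/n)$. In the Haar model, $\alpha_k$ is independent of $\Phi_k$ and is distributed as an $N\times N$ corner of a Haar unitary of size $n-kN$. In both models, for deterministic unit $x$,*
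$$\max_{k<p'}\|\alpha_k\|\le Cp^{-1/2}\quad\text{w.o.p.},\qquad x^\dagger G_kx=1+O_\prec(n^{-1/2}).$$
*In the Haar model, also $x^\dagger P_kx=1+O_\prec(n^{-1/2})$.*

*Proof.* The ordered eigenangles of a Haar unitary satisfy $\max_j|\theta_j-2\pi j/n|\prec1/n$ (Meckes and Meckes, 2013). Replace the eigenvalues of $S$ by $e^{i\theta_j}$, independently of $V$, and keep its eigenvectors. This changes $S$ by $O_\prec(1/n)$ in norm. By Lemmas B.1 and B.2, regularity is preserved, and the matrices $G_k$ and the relevant projections change by $O_\prec(1/n)$. Since $V$ is invariant in law under left multiplication by unitaries, the new model is the Haar model up to a common change of basis.

In the Haar model, reveal $S$ successively on $\mathcal B_0,\mathcal B_1,\dots$. Given $V$ and the restriction of $S$ to $\mathcal K_{k-1}$, the matrices $\mathsf F_k,\mathsf B_k,\Phi_k$ are determined. The remaining part of $S$ is a Haar isometry from $\mathcal K_{k-1}^\perp$ onto $(S\mathcal K_{k-1})^\perp$. Thus $S\mathsf B_k$ is a uniform frame in a space of dimension $n-kN\ge cn$ that contains $\mathsf F_k$. This gives the conditional law of $\alpha_k$.

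A net argument and concentration on the unitary group give $\|\alpha_k\|\le C\sqrt{N/n}+T^{-1/3}\le Cp^{-1/2}$ w.o.p. For a fixed unit vector $x$, the variable $x^\dagger\alpha_k^jx$ has mean zero by phase invariance, and is a $j$-Lipschitz function of the Haar matrix. Applying concentration for $j\le\log^2T$, and bounding the tail of the series by its norm, gives $x^\dagger P_kx=1+O_\prec(n^{-1/2})$.

Apply this conditionally to $\Phi_k^{-1}x$ in (B.4). Iterating from $G_0=V^\dagger V$ proves the claim for $G_k$, since $p'\prec1$. ∎

**Lemma B.7.** *In the complex model, w.o.p., for all $u\in\mathbb C^N$,*
$$\|W_{Y^\circ}(z)u-W_V(z)\Psi(z)^\top u\|\le C\epsilon_p\big\{\|W_V(z)\Psi(z)^\top u\|+\|u\|\big\}.$$

*Proof.* Take $\|u\|=1$. Work on the event that $Y^\circ$ and $V$ are regular and $\bar\alpha=\max_k\|\alpha_k\|\le Cp^{-1/2}$. On this event, all coefficient and evaluation maps have norms polynomial in $p$. Write $O(p^{-\infty})$ for an error that is $O(p^{-D})$ for every $D$.

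Let $Y'=\sum_{j\le m}S^jV\Psi_j^\top$ and $w=W_{Y'}(z)u$, at order $p$. By Lemmas 4.1 and B.1,
$$w=W_{Y^\circ}(z)u+O(p^{-\infty}),\qquad w\in\mathcal K_{p'},\qquad\operatorname{ev}w=\Psi(z)^\top u+O(p^{-\infty}).$$

Put $k=p-m$ and $\mathcal Z=\operatorname{span}(SY',\dots,S^pY')$. Then $w\perp\mathcal Z$ and $\mathcal Z\subset S\mathcal K_{p'-1}$. Truncating $\Psi^{-1}$ at lag $m$ shows that every unit vector of $S\mathcal K_{k-1}$ lies within $O(p^{-\infty})$ of $\mathcal Z$. In the orthogonal decomposition
$$w=\phi+\sum_{j<p'}S\beta_j,\qquad\phi\in\mathcal E_{p'},\quad\beta_j\in\mathcal B_j,$$
the terms with $j<k$ are therefore $O(p^{-\infty})$.

Let $\phi_k\in\mathcal E_k$ have the same coefficient of $V$ at lag zero as $w$. Since $m\le k$ for large $p$, we have $w-\phi_k\in\mathcal Z+S\mathcal K_{k-1}$, with both components polynomially bounded in $p$. This has two consequences. First, $w$ is orthogonal to $w-\phi_k$ up to $O(p^{-\infty})$, so $\|w\|^2\le\|\phi_k\|^2+O(p^{-\infty})$. Second, $\phi$ is the projection of $\phi_k$ onto $\mathcal E_{p'}$.

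Each step of Whittle's recursion retains at least the fraction $1-\bar\alpha^2$ of the squared norm. Hence $\|\phi\|^2\ge(1-\bar\alpha^2)^{2m}\|\phi_k\|^2$, and
$$\sum_j\|\beta_j\|^2=\|w\|^2-\|\phi\|^2\le Cm\bar\alpha^2\|w\|^2+O(p^{-\infty}).$$

By (B.4), $G_{j+1}\preceq(1+C\bar\alpha)G_j$. Since $m\bar\alpha\to0$, for $k\le j<p'$ we obtain
$$\|W_{p'}\operatorname{ev}\beta_j\|\le2\|W_j\operatorname{ev}\beta_j\|=2\|\beta_j\| .$$
Also $W_{p'}\operatorname{ev}\phi=\phi$. Cauchy–Schwarz over the $2m$ remaining terms gives
$$\|w-W_{p'}\operatorname{ev}w\|\le3\sum_{j\ge k}\|\beta_j\|+O(p^{-\infty})\le Cm\bar\alpha\|w\|+O(p^{-\infty}).$$
Since $m\bar\alpha\le C\epsilon_p\to0$, we may replace $\|w\|$ on the right by $2\|W_{p'}\operatorname{ev}w\|$. This proves the lemma. ∎

**Lemma B.8.** *For $t\in\mathbb Z_n$, we have $\mathbb E_{\mathbb C}[V^\dagger S^tW_V(z)]=\gamma_t(z)I$, where*
$$|\gamma_0(z)-(1-\kappa_T)|\le Cm/p,\qquad\max_{t\ne0}|\gamma_t(z)|\le C/p .$$

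*Proof.* The expectation is scalar because $V$ is invariant in law under right multiplication by unitaries.

Write $W_V=MV=\sum_lS^lVb_l$, so that $b_l=a_la(z)^{-1}$. Differentiate (B.1) in $V$, holding $V^\dagger$ fixed. This gives
$$dW_V=M\sum_lS^l(dV)\,b_l .$$
Complex Gaussian integration by parts then yields
$$\gamma_tI=\sum_l\mathbb E_{\mathbb C}\big[n^{-1}\operatorname{tr}(S^{t+l}M)\,b_l\big].\tag{B.5}$$
By Lemma B.3, applied to $V$, each normalized trace may be replaced by its mean, at total cost $O_\prec(n^{-1/2})$.

Let $\varpi=e^{2\pi i/n}$. Multiplying row $s$ of $V$ by $\varpi^s$ preserves its law and its regularity. Up to conjugation, this operation replaces $S$ by $\varpi^{-1}S$. Write $a(z)^{-1}=\sum_k\psi_kz^k$. The operation multiplies $a_l\psi_k$ by $\varpi^{l+k}$, and multiplies $\operatorname{tr}(S^tM_k)$ by $\varpi^{k-t}$.

The means of these quantities on the regular event therefore vanish unless the exponent is zero modulo $n$. Terms with $k\ge n/2$ are negligible by Lemma B.1. Thus, for $0\le t<n$ and up to negligible errors,
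$$\mathbb E_{\mathbb C}\,b_l=\mathbf 1_{\{l=0\}}I,\qquad\mathbb E_{\mathbb C}\operatorname{tr}(S^tM)=z^t\,\mathbb E_{\mathbb C}\operatorname{tr}(S^tM_t).$$
Now $\operatorname{tr}M_0=n-Np'$, while $|\operatorname{tr}(S^tM_t)|\le N$ for $t\ge1$ by the rank bound in Lemma B.1. Substituting in (B.5) and using $N/n\le1/p$ completes the proof. ∎
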